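# Minimax Regret for Stochastic Submodular Bandits on Large Ground Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic submodular bandit, a learner repeatedly chooses $k$ of $n$ items and observes one noisy value of an unknown monotone submodular function. The best bound we know of on the $(1-1/e)$-regret after $T$ rounds is $\tilde O(n^{1/3}k^{2/3}T^{2/3})$, and the optimal rate has been open. We show that it is $\tilde\Theta(\sqrt{nkT})$ for every $T\ge nk$, provided $k\le n^c$ for an absolute constant $c>0$. The upper bound comes from an efficient algorithm with a fast rate: for an optimum of constant size, $\tilde O(nk/\delta)$ noisy evaluations give a $(1-1/e-\delta)$-approximation in expectation. The algorithm fills the list with one no-regret learner that gives each item its own random learning rate. Lower bounds show that both the regret and the $1/\delta$ dependence are optimal up to logarithmic factors.

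## 1. Introduction

Advertising campaigns, recommendation slates and sensor placements all involve choosing a few items from a large catalog. Often only the outcome of the whole choice can be observed. An advertiser sees total sales, for instance, but not which channel caused each sale.

Items in these applications overlap in their effects, so the expected outcome is naturally modeled as a monotone submodular function. With exact values, the greedy algorithm attains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978). No better constant is possible with polynomially many evaluations (Nemhauser & Wolsey, 1978).

In this paper, we ask how much reward must be lost against this benchmark when values are noisy and every evaluation counts as a round of play. Greedy has to evaluate partial lists, and these earn little. Standard analyses need order $1/\delta^2$ such evaluations to reach accuracy $\delta$, which leads to regret of order $T^{2/3}$.

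We show that order $1/\delta$ evaluations suffice, with the optimal factor $nk$. The reason is that an optimal item with a small advantage **only needs to be found with a proportionally small probability**. When it is found, the remaining positions have fewer optimal items to compete with, and this gain pays for the occasions when it is missed. The resulting regret is $\tilde O(\sqrt{nkT})$, which matches a lower bound that already holds for linear rewards.

The upper bound requires $k\le n^c$, where $c$ is a small constant that we have not optimized. It bounds expected regret for a fixed mean reward function. Larger $k$ and adversarially changing rewards are not settled here.

## 2. Related Work

Work on submodular maximization from bandit feedback follows two main approaches.

The first imitates greedy one position at a time. Streeter & Golovin (2008) and Niazadeh et al. (2021) obtain $T^{2/3}$ regret this way for adversarial rewards. For stochastic rewards, Nie et al. (2022) obtain $\tilde O(n^{1/3}k^{4/3}T^{2/3})$, and Fourati et al. (2024) improve this to $\tilde O(n^{1/3}k^{2/3}T^{2/3})$. Wan & Zhang (2026) reach the latter rate for adversarial rewards over matroids by an exchange process; see also Nikolaou & Terzi (2026) on the adversarial problem. Tajdini et al. (2024) prove $T^{2/3}$ lower bounds against a stronger, greedy-based benchmark. Those do not apply to $(1-1/e)$-regret.

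The second approach obtains $\sqrt T$ regret by weakening the benchmark or restricting the rewards. Foster & Rakhlin (2021) do so for the ratio $1/2$, given a regression oracle. Closest to our result, Pasteris et al. (2024) prove $\tilde O(\sqrt{nkT})$ regret for adversarial *sum-max* functions, using a concavity property of that class. They ask whether such a bound holds for all monotone submodular functions.

We answer the stochastic version of that question for $k\le n^c$, with the same dependence on $n$, $k$ and $T$. The joint dependence is the difficult part. Greedy exceeds $1-1/e$ by $\Theta(1/k)$, and spending this margin on estimation error gives a $\sqrt T$ rate, but with a larger power of $k$.

Our proof uses several known techniques. Ross et al. (2013) showed that one no-regret learner, fed geometrically weighted marginal benefits, can serve all positions of a list. We run such a learner along a continuous greedy path (Calinescu et al., 2011). It has per-item learning rates (Bubeck et al., 2017), optimistic estimates (Auer et al., 2002), and an estimator that credits every sampled item (Pasteris et al., 2024). That greedy benefits from choosing optimal items goes back at least to Conforti & Cornuéjols (1984). Our leave-one-out argument resembles the analysis of Ranking by Devanur et al. (2013) and the billboard model of Hsu et al. (2014).

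## 3. Background

Let $f:2^{[n]}\to[0,1]$ satisfy $f(\emptyset)=0$ and the following properties:

1. **Monotonicity:** $f(A)\le f(B)$ for $A\subseteq B$.
2. **Submodularity:** $f(A\cup\{i\})-f(A)\ge f(B\cup\{i\})-f(B)$ for $A\subseteq B$.

Let $O$ be a best set of size $k$, and write $\mathrm{OPT}=f(O)$ and $\alpha=1-1/e$.

For $z\in\mathbb R_+^n$, let $N_i\sim\mathrm{Poisson}(z_i)$ be independent and let $R=\{i:N_i>0\}$. Define
$$F_A(z)=\mathbb E f(A\cup R),\qquad m_i(A,z)=F_{A\cup\{i\}}(z)-F_A(z).$$

### 3.1. Learning Problem

In round $t$ the learner plays a set $S_t$ with $|S_t|\le k$. It observes a reward in $[-1,1]$ whose mean, given the past, is $f(S_t)$. Its regret is
$$R_T=\alpha T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T f(S_t).$$

Our algorithm converts each reward $Y$ into a bit $B\sim\mathrm{Bernoulli}(1/2-Y/4)$, which has mean $1/2-f(S_t)/4$. A *probe of $(A,z)$* draws the counts $N_i$, plays $A\cup R$, and returns this bit. If $|A\cup R|>k$, it plays $\emptyset$ instead.

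Sub-Gaussian noise can be handled by clipping and rescaling the rewards, at the cost of a factor $O(\sqrt{\log T})$ in regret.

## 4. List Optimization from Noisy Values

We first consider finding one good set, given a scale $v$ with $\mathrm{OPT}\le v\le6\,\mathrm{OPT}$. Our algorithm, Multi-Rate Greedy (MRG), uses the parameters
$$L=\ln n,\quad J=\lceil n^{1/10}\rceil,\quad\theta=n^{-1/20},\quad\xi=n^{-1/3},\quad\tau=n^{-2/3},$$
and an accuracy $\varepsilon\in[(kL)^{-3},1]$. Position $p$ of the list is divided into steps $t=(p-1)J+1,\dots,pJ$. Steps carry the weights
$$a_t=\Big(1+\frac1{kJ}\Big)^{t-kJ}\in[1/e,1].$$
To *estimate a value within $\Delta$* means to average $O(L/\Delta^2)$ bits, so that the failure probability is at most $n^{-3}$.

---

**Algorithm 1: one epoch.** Input: the current set $A$ and the number $b$ of unfilled positions.

1. Set $s=\lfloor b/2\rfloor$, $D=vs/(500k)$, $Q=\lceil204nL^3/(\varepsilon vDJ)\rceil$, and the *shortlist* $W=\emptyset$. For each item draw an independent uniform $u_i\in[0,1]$, and set
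$$\kappa_i=\frac1{\max\{u_i,\varepsilon\}},\quad\eta_i=\frac{3L\kappa_i}D,\quad x_i=0,\quad y_i=y_i^0=\frac{\varepsilon\kappa_i}{nL}.$$

2. For each of the next $s$ positions:

   **Propose.** Set $z=y$. For each step $t$ of the position:
   - Draw $U$ uniformly from $[1-\xi,1]$. Find the *price* $\Lambda$ at which the weights $w_i=\tau\min\{1,e^{\eta_i(x_i-\Lambda)}/n\}$ sum to $U$.
   - Add each item $i$ to $W$ independently with probability $w_i/\tau$.
   - Set $z\leftarrow z+w/J$. Make $Q$ probes of $(A,z)$, with counts $N^q$ and bits $B^q$.
   - Set $x_i\leftarrow x_i+\hat g_i+\eta_i\sigma_i^2$, where
$$\hat g_i=\frac{4a_{t-1}}{JQz_i}\sum_{q=1}^QN_i^q\Big(\frac12-B^q\Big),\qquad\sigma_i^2=\frac{17}{J^2Qz_i}.$$

   **Choose.** Estimate $F_A(z)$, and $F_{A\cup\{i\}}(y)$ for each $i\in W$, within $\theta v$. Compute the *bonus*
$$\beta=\frac{\varepsilon v}{2nL^2}\sum_i\kappa_i\ln\frac{z_i}{y_i}.$$
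   To the estimate of $F_A(z)$ add $\beta/a_t$, where $t$ is the position's last step, and add uniform noise from $[0,\theta v]$. If this score is the largest, *accept* the proposal: $y\leftarrow z$. Otherwise *select* the item with the largest estimate: $A\leftarrow A\cup\{i\}$. Ties are broken in a fixed order.

3. If $\ell\ge1$ proposals were accepted, add to $A$ the results of $\ell$ independent draws from the distribution proportional to $y-y^0$.

---

**Algorithm 2: MRG.**

1. Start with $A=\emptyset$ and $b=k$. While $b\ge20L$, run an epoch and set $b\leftarrow\lceil b/2\rceil$.
2. For each remaining position, sample every item independently with probability $\min\{1,3L/k\}$. Estimate $f(A\cup\{i\})$ within $v\sqrt\varepsilon/k$ for each sampled item, and add the best one, if any.
3. Perform steps 1–2 twice independently. Estimate both results within $\theta v$ and return the better one.

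---

Step 2 of MRG is the stochastic greedy rule of Mirzasoleiman et al. (2015).

The epochs work as follows. Accepted proposals stay random until the epoch ends, so one probe gives information about many items at once. The bonus measures how much a proposal adds to this ability.

An item enters the shortlist once its cumulative advantage over the learner exceeds roughly $Du_i$. An optimal item with advantage $Z\le D$ is therefore selected with probability at least about $Z/D$. Selecting it is worth at least $D$ to later positions, so the expected gain cancels the loss. The cost of noise scales with $\sum_i\kappa_i=\tilde O(n)$, whereas giving every item the top rate would cost $n/\varepsilon$.

This argument needs an item's advantage to be nearly independent of its own rate. The cap $\tau$, the random total $U$ and the noise in the bonus ensure this.

### 4.1. Theoretical Guarantees

**Theorem 1.** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$, $2\le k\le n^c$, $v\in(0,1]$ and $\delta\in[0,1]$. With a suitable $\varepsilon$, MRG makes*
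$$O\Big(\frac{nk\log^5n}{v^2}\min\Big\{\frac1\delta,\,k^2\Big\}\Big)$$
*plays in expectation and returns a set $A$ with $|A|\le k$. If $\mathrm{OPT}\le v\le6\,\mathrm{OPT}$, then $\mathbb Ef(A)\ge(\alpha-\delta)\mathrm{OPT}$.*

The computation per play is polynomial in $n$, counting the one-dimensional search for the price as a primitive.

## 5. Regret Minimization with Unknown Scale

To obtain a bandit algorithm, we first search for $v$. For $v=1,\frac12,\frac14,\dots$, run MRG $O(\log T)$ times with $\delta=0.01$. Estimate each output within $v/50$, with failure probability $T^{-3}$. Stop at the first $v$ for which some estimate is at least $v/5$.

Then run MRG once with this $v$ and $\delta=\min\{1,\sqrt{nk/T}/v\}$, and play its output in all remaining rounds.

### 5.1. Theoretical Guarantees

**Theorem 2.** *For $n\ge n_0$, $2\le k\le n^c$ and every $T\ge2$, this algorithm has*
$$R_T=O\big(\sqrt{nkT}\,\log^5n\,\log T\big).$$

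For other $n$, padding with worthless items gives the same bound with $n$ replaced by $\max\{n,n_0,k^{1/c}\}$.

The first lower bound below is a standard argument for linear rewards, in which $\mathrm{OPT}$ shrinks with $T$. The second shows that the rate persists when $\mathrm{OPT}$ is constant and rewards are nonnegative.

**Theorem 3.** *There is an absolute constant $c'>0$ such that, for every algorithm:*

*(a) If $n\ge20k$ and $T\ge nk$, some instance with rewards in $\{-1,1\}$ has $R_T\ge\sqrt{nkT}/30$.*

*(b) If $nk\le T\le c'\min\{n^3/k,\;nk^3/\ln^2n\}$, some instance with rewards in $\{0,1\}$ and $\mathrm{OPT}\in[1/10,1/2]$ has $R_T=\Omega(\sqrt{nkT})$.*

**Corollary 1.** *For large $n$, $2\le k\le n^c$ and every $T\ge nk$, the minimax $(1-1/e)$-regret is $\tilde\Theta(\sqrt{nkT})$.*

A method that reaches accuracy $\delta$ in $N$ expected plays has $R_T\le N+\delta T$ if it then keeps playing its output. Take $T$ to be a small multiple of $nk/\delta^2$ in Theorem 3(b). This gives $N=\Omega(nk/\delta)$ whenever $C\max\{k/n,(\ln n)/k\}\le\delta\le1/C$, for a large constant $C$. So Theorem 1 is also tight in this range.

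## A. Proofs of Theoretical Results

### A.1. Preliminaries

**Lemma 1.** *For every $A$ and $z\ge0$:*

1. *$\partial F_A/\partial z_i=m_i(A,z)\in[0,\mathrm{OPT}]$, and $m_i$ is nonincreasing in $A$ and $z$.*
2. *$\mathrm{OPT}-F_A(z)\le\sum_{o\in O\setminus A}m_o(A,z)$.*
3. *$\mathbb E[N_i\phi(R)]=z_i\,\mathbb E\phi(R\cup\{i\})$ for every set function $\phi$.*
4. *If $\|z\|_1\le\ell$ for an integer $\ell$, adding $\ell$ independent draws from $z/\|z\|_1$ to $A$ gives expected value at least $F_A(z)$.*

*Proof.* The derivative formula and part 3 follow from the Poisson mass function. The rest of parts 1 and 2 follows by averaging over $R$ the corresponding inequalities for $f$. For part 4, the expected value after $j$ draws is nondecreasing and concave in $j$. Also, $R$ consists of $\mathrm{Poisson}(\|z\|_1)$ such draws. Apply Jensen's inequality. ∎

**Lemma 2.** *Consider two random sequences. Suppose that, given any common history, the laws of their $j$-th entries have Hellinger affinity $\int\sqrt{dP\,dP'}\ge1-d_j$. Then the sequences are within total variation distance $(2\sum_jd_j)^{1/2}$.*

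*Proof.* Integrating out the entries from last to first shows that the joint affinity is at least $1-\sum_jd_j$. Affinity $1-d$ implies total variation at most $\sqrt{2d}$. ∎

**Lemma 3.** *Let $X\sim\mathrm{Bernoulli}(\pi)$, and let $\mathcal H$ have mutually absolutely continuous laws $P_0,P_1$ given $X=0,1$. Then $I(X;\mathcal H)\le\pi\ln(1/\pi)\,\mathrm{KL}(P_0\|P_1)$.*

*Proof.* Let $r=dP_1/dP_0$. Then $I=\mathbb E_0\psi(r)$ and $\mathrm{KL}=\mathbb E_0\chi(r)$, where
$$\psi(r)=\pi r\ln r-(1-\pi+\pi r)\ln(1-\pi+\pi r),\qquad\chi(r)=r-1-\ln r.$$
Both vanish at $r=1$. With $t=\chi'(r)=1-1/r$, we have $\psi'(r)=-\pi\ln(1-(1-\pi)t)$. This is convex in $t$ and equals $\pi t\ln(1/\pi)$ at $t=0$ and $t=1$. So it lies below that line on $[0,1]$ and above it for $t<0$. Integrating from $r=1$ gives $\psi\le\pi\ln(1/\pi)\chi$. ∎

### A.2. Analysis of One Epoch

Fix the input of an epoch and assume $\mathrm{OPT}\le v$. We write $\zeta$ for any quantity bounded by $C(kL)^Cn^{-\gamma}$, with absolute constants $C,\gamma>0$. Its value may change between occurrences. Only finitely many such bounds are used, so we can choose $c$ and $n_0$ to make all of them at most $\varepsilon/100$.

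**Feasibility.** We always have $y_i^0\le z_i\le2k\tau\le1$. After $j$ selections, $|A|\le k-b+j$ and $\|z\|_1\le s-j+1$. Hence $F_{A\cup\{i\}}(z)\le\mathrm{OPT}$ by Lemma 1(4). Markov's inequality for $2^{\sum N_i}$ gives
$$\Pr(|A\cup R\cup\{i\}|>k)\le e^{s-j+1}2^{-(b-j)}\le e(\sqrt e/2)^b\le n^{-3}.$$
Since $f\le nv$, replacing oversized sets by $\emptyset$ changes the expected values below by at most $v/n^2$.

**Notation.** Consider a position with steps $t_0<t\le t_1$. Let $G$ and $G'$ be the gap $\mathrm{OPT}-F_A(y)$ before and after the position. Let $z_t$ be the vector probed at step $t$. Put $G_t=\mathrm{OPT}-F_A(z_t)$, $G_{t_0}=G$ and $m_{t,i}=m_i(A,z_t)$. Define
$$H=\frac1J\sum_ta_{t-1}G_t,\qquad M_i=\frac1J\sum_ta_{t-1}m_{t,i},\qquad M=\frac1J\sum_ta_{t-1}\langle w_t,m_t\rangle.$$
The *credit* of the position is
$$P=a_{t_0}G-a_{t_1}G'+H/k.\tag{1}$$
Let $\beta'=\beta$ if the proposal is accepted, and $\beta'=0$ otherwise. The *excess* $Z_i(p)$ of item $i$ is the sum of $M_i-P$ over the first $p$ positions of the epoch. Always $|Z_i(p)|=O(kv)$, so events of probability $\zeta$ change its expectation by at most $\zeta v$.

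We first bound the learner's regret against items that it has not shortlisted.

**Lemma 4.** *Except with probability $\zeta$, the following holds for all $o$ and $p$. If $o\notin W$ after $p$ positions, then the sum of $M_o-M-\beta$ over these positions is at most $D/\kappa_o+\zeta v$.*

*Proof.* Let $g_{t,i}\in[0,v/J]$ be the conditional mean of $\hat g_{t,i}$. By Lemma 1(3), it equals $a_{t-1}(F_A(z_t)+m_{t,i})/J$ up to $v/n^2$. The choices of $Q$ and $y^0$ give
$$\frac{\eta_i}{JQ}\le\frac{\varepsilon v\kappa_i}{68nL^2},\qquad\frac{\eta_i}{JQz_{t,i}}\le\frac v{68L},\qquad\eta_i\sigma_{t,i}^2\le\frac vJ.\tag{2}$$

*Estimates.* One probe contributes at most $2\eta_iN_i/(JQz_i)\le N_i/2$ to $|\eta_i\hat g_i|$. We have $\ln\mathbb Ee^Y\le\mathbb EY+\frac12\mathbb E[Y^2e^{|Y|}]$, and $\mathbb E[N_i^2e^{N_i/2}]\le8.4z_i$ for $z_i\le1$. Summing over the $Q$ probes gives, conditionally on the past,
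$$\mathbb E\exp\big(\pm\eta_i(\hat g_{t,i}-g_{t,i})\big)\le\exp(\eta_i^2\sigma_{t,i}^2).\tag{3}$$
By Ville's inequality, except with probability $2/n$, all partial sums for all items satisfy $|\sum(\hat g_i-g_i)|\le\eta_i\sum\sigma_i^2+2L/\eta_i$. The scores after step $t$ then satisfy
$$x_{t,i}\ge\sum_{t'\le t}g_{t',i}-2L/\eta_i,\qquad|x_{t,i}|\le4kv.\tag{4}$$

The weights sum to at most $\tau$ when $\Lambda\ge\max_ix_i$, and to $n\tau>1$ when $\Lambda\le\min_ix_i-v$. Their sum is strictly decreasing unless all are capped. So the price exists and is unique, and (4) gives $|\Lambda_t|\le5kv$.

*Potential.* Let
$$\varphi_i(r)=\int_{-\infty}^r\tau\min\{1,e^{\eta_ir'}/n\}\,dr',\qquad\Phi(x,\Lambda)=\Lambda+\sum_i\varphi_i(x_i-\Lambda).$$
Then $\Phi\ge\Lambda$ and $\Phi(0,0)\le\tau v$. We follow $\Phi$ from $(0,0)$ through the alternating price and score updates.

The price $\Lambda_t$ minimizes the convex function $\Lambda\mapsto U_t\Lambda+\sum_i\varphi_i(x_{t-1,i}-\Lambda)$. A price update therefore raises $\Phi$ by at most $\xi|\Lambda_t-\Lambda_{t-1}|$. Over at most $kJ$ steps, this totals $\zeta v$.

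For score updates, the definition of $\varphi_i$ gives $\varphi_i(r+d)-\varphi_i(r)\le\varphi_i'(r)(e^{\eta_id}-1)/\eta_i$ for every real $d$. Use (2), (3), and $\eta_iv/J\le\zeta$. The conditional expected increase of $\Phi$ is then at most
$$\sum_iw_{t,i}\big(g_{t,i}+2\eta_i\sigma_{t,i}^2+9\eta_iv^2/J^2\big).$$
The last term totals $\zeta v$ over the epoch. The ratio $w_{t,i}/(Jz_{t,i})$ is at most the increase of $\ln z_i$ in that step. So by (2), the middle term totals at most $\beta$ over a position.

It remains to control the fluctuations. Each $\varphi_i$ is $\tau$-Lipschitz, so deleting one probe's contribution changes $\Phi$ by at most $\frac{2\tau}{JQ}\sum_iN_i/z_i$. Moreover,
$$\mathbb E\Big(\sum_iN_i/z_i\Big)^2=n^2+\sum_i1/z_i\le2n^2L/\varepsilon.$$
By the Efron–Stein inequality and $JQ\ge n/v^2$, the conditional variances of all score updates sum to at most
$$\frac{8k\tau^2n^2L}{\varepsilon JQ}\le\frac{8kL}{\varepsilon}\,n^{-1/3}v^2.$$
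By Kolmogorov's inequality, except with probability $\zeta$, the accumulated fluctuation never exceeds $n^{-1/10}v$. Hence, for $t$ the last step of position $p$,
$$\Lambda_t\le\sum_{t'<t}\langle w_{t'},g_{t'}\rangle+\sum_{\text{first }p\text{ positions}}\beta+\zeta v.\tag{5}$$

If $o\notin W$ after this step, then $w_{t,o}<\tau$, so $x_{t-1,o}<\Lambda_t+L/\eta_o$. Combine this with (4) and (5), and note that $3L/\eta_o=D/\kappa_o$. The common term $F_A(z_{t'})$ can be dropped because $\sum_iw_{t',i}\le1$. Including step $t$ itself adds at most $v/J$. ∎

Next we compare the credit of a position with the options available there.

**Lemma 5.** *Except with probability $\zeta$, we have $\|y^0\|_1\le\varepsilon$, the values $\beta'$ sum to at most $\varepsilon v$, and every position satisfies:*

*(a) $P+\beta'\ge M+\beta-\zeta v$;*

*(b) $P+\beta'\ge M_o-\zeta v$ for every $o$ in $W$ at the time of the choice;*

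*(c) $G'\le G_t+\zeta v$ for every step $t$ of the position.*

*Proof.* We have $\mathbb E\kappa_i=1+\ln(1/\varepsilon)\le L/2$ and $\kappa_i\le1/\varepsilon$. By Chebyshev's inequality, $\sum_i\kappa_i\le nL$ except with probability $\zeta$. This bounds $\|y^0\|_1$. The accepted bonuses telescope and $\ln(y_i/y_i^0)\le2L$, so they sum to at most $\varepsilon v$.

Assume all estimates are accurate. Let $\Gamma=G-G'+\beta'/a_{t_1}$, and let $\mu=\max_{i\in W}m_i(A,y)$, where $(A,y)$ is the state before the choice. The choice rule gives
$$\Gamma\ge G-G_{t_1}+\beta/a_{t_1}-\zeta v,\qquad\Gamma\ge\mu-\zeta v.\tag{6}$$
The first inequality implies (c), since $\beta'\le\beta$ and $G_{t_1}\le G_t$.

Since $a_t-a_{t-1}=a_{t-1}/(kJ)$, definition (1) can be rewritten as
$$P+\beta'=a_{t_1}\Gamma-\sum_t(a_t-a_{t-1})(G-G_t).\tag{7}$$
Insert the first inequality of (6) and sum by parts:
$$P+\beta'\ge\sum_ta_{t-1}(G_{t-1}-G_t)+\beta-\zeta v.$$
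Lemma 1(1) gives $G_{t-1}-G_t\ge\langle w_t,m_t\rangle/J$, which proves (a).

For (b), fix a step $t$. Marginals lie in $[0,v]$, so the items with $m_i(A,y)\ge\langle w_t,m(A,y)\rangle-\theta v$ have total weight at least $\theta$. One of them joins $W$, except with probability $e^{-\theta/\tau}$. Assume this happens at every step. Then Lemma 1(1) gives $G-G_t\le(\mu+\theta v)(t-t_0)/J$. By (6) and (7),
$$P+\beta'\ge\mu\Big(a_{t_1}-\sum_t(a_t-a_{t-1})\frac{t-t_0}J\Big)-\zeta v=\frac\mu J\sum_ta_{t-1}-\zeta v.$$
Finally, $m_{t,o}\le m_o(A,y)\le\mu$ for $o\in W$. ∎

Now fix an item $o$ outside the input set $A$. The *barred run* is the epoch modified so that $o$ is never considered in the Choose stage. The item still has a weight and still appears in probes. We couple the barred and actual runs so that they agree until $o$ is first selected. Let $Z^*=\max_{0\le p\le s}Z_o(p)$ in the barred run.

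**Lemma 6.** *There is a random variable $Z^\circ$ with $|Z^\circ-Z^*|\le\zeta v$ such that the law of $(u_o,Z^\circ)$ is within total variation $\zeta$ of the product of its marginals.*

*Proof.* Define the *transcript* to consist of:

- the values $u_i$, shortlist coins and Poisson counts of all items $i\ne o$;
- all prices and probe bits;
- at each position, the sum of $\beta/a_{t_1}$ and its noise.

We pad the transcript with dummy entries for items outside $W$, so that its schedule is fixed. The transcript determines $A$, all choices, and every coordinate other than $o$ of $x,w,y,z$.

Compare this with a run in which $o$ is deleted from the ground set and all parameters are unchanged. The same function of the transcript gives the state of that run. Fix $u_o$, a transcript prefix, and any past of the hidden variables of $o$. The next entry compares as follows.

*Counts, coins and the $u_i$.* These have the same law in both runs.

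*A probe bit.* The played set differs only if $N_o>0$, which has probability at most $2k\tau$. Every played set has value in $[0,v]$. So the two means lie in $[1/4,1/2]$ and differ by at most $k\tau v$. The affinity is $1-O(k^2\tau^2v^2)$.

*A price.* Let $\omega(\Lambda)=\sum_{i\ne o}w_i(\Lambda)$. Where $\omega\in[1-\xi,1-\tau]$, the price has density $|\omega'|/\xi$ without $o$, and density $(|\omega'|+|w_o'|)/\xi$ with $o$. So the total variation is at most $\tau/\xi$.

*A noisy bonus.* Item $o$ contributes at most $v/n$ to $\beta$. So the total variation is at most $e/(n\theta)$.

These bounds survive averaging over the hidden past, and affinity is at least one minus total variation. There are at most $n^{11/10}(kL)^{O(1)}/v^2$ probes, $kJ$ prices and $k$ bonuses. By Lemma 2, for every $u_o$, the transcript is within total variation $\zeta$ of a law that does not depend on $u_o$.

Let $Z^\circ$ be $Z^*$ recomputed with the $o$-th coordinate of every $y$ and $z$ set to zero. It is a function of the transcript. These coordinates are at most $2k\tau$, so Lemma 1(1) gives $|Z^\circ-Z^*|\le\zeta v$. ∎

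The next lemma is the central step. It bounds an item's expected excess by its probability of being selected.

**Lemma 7.** *In the actual run, $\mathbb EZ_o(s)\le D\Pr(o\text{ is selected})+3\varepsilon v$.*

*Proof.* Work on the events of Lemmas 4 and 5. Apply Lemmas 4 and 5(a) to the positions completed before $o$ joins $W$, and Lemma 5(b) to the rest. This gives
$$Z_o(p)\le D\max\{u_o,\varepsilon\}+\varepsilon v+\zeta v\quad\text{for all }p.\tag{8}$$
Before $o$ is selected, its excess equals that of the barred run. From the position of its selection onward, Lemma 5(b) applies. Together with (8), this gives
$$Z_o(s)\le\min\{Z^*,D\}+\varepsilon v+\zeta v.\tag{9}$$

If $o$ is never selected, the runs agree and (8) also bounds $Z^*$. Let $u$ be uniform on $[0,1]$ and independent of $Z^\circ$. By Lemma 6,
$$\Pr(o\text{ is selected})\ge\Pr\big(D\max\{u,\varepsilon\}<Z^\circ-\varepsilon v-\zeta v\big)-\zeta.$$
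For every real $r$, we have $D\Pr(D\max\{u,\varepsilon\}<r)\ge\min\{r,D\}-D\varepsilon$. Hence
$$D\Pr(o\text{ is selected})\ge\mathbb E\min\{Z^*,D\}-D\varepsilon-\varepsilon v-\zeta v.$$
Combine this with the expectation of (9), using $D\le v/500$. ∎

### A.3. Proofs of Main Results

**Proof of Theorem 1.** Consider one execution of steps 1–2 of MRG, and let $\bar G$ be its final gap $\mathrm{OPT}-f(A)$. We treat step 2 as a last stage following the epochs.

Let stage $j$ have $s_j$ positions. At its start, let $r_j=|O\setminus A|$, and let $\Psi_j$ be the gap multiplied by the current weight $a_t$. Put $\rho_j=(r_j-r_{j+1})/r_j$, with $\rho_0=0$ and with $\rho_j=0$ if $r_j=0$. When $r_j>0$,
$$\frac1{r_j}-\frac1k\ge\frac{\rho_{j-1}}k.\tag{10}$$

*Epochs.* Condition on the start of epoch $j$, and suppose $r_j>0$. Let $o$ range over the $r_j$ missing optimal items. Lemma 1(2) gives $\sum_oM_o\ge H$ at every position. Summing over the epoch,
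$$\sum P\ge\frac1{r_j}\Big(\sum H-\sum_oZ_o(s_j)\Big).$$
By (1) and (10), the weighted gap therefore grows by at most
$$\frac1{r_j}\sum_oZ_o(s_j)-\frac{\rho_{j-1}}k\sum H.$$

Introducing $y^0$ only lowers the gap. By Lemmas 1 and 5, the final draws of the epoch raise its expectation by at most $\varepsilon v+\zeta v$. With Lemma 5(c), this also shows that $\mathbb E\sum H\ge(s_j/e)(\mathbb E\bar G-\varepsilon v-\zeta v)$. Lemma 7 now gives
$$\mathbb E\Psi_{j+1}\le\Psi_j+D_j\,\mathbb E\rho_j-\frac{\rho_{j-1}s_j}{ek}\,\mathbb E\bar G+6\varepsilon v.\tag{11}$$
If $r_j=0$, all later gaps vanish and (11) is trivial.

*Last stage.* Let it be stage $j$. Put $q=\min\{1,3L/k\}$ and $r^*=\max\{r_j,\lfloor k/2\rfloor\}$. Then (10) holds with $r^*$ in place of $r_j$, and $(1-q)^{r^*}\le1/n$.

At a position with gap $G$, sort the marginals of the missing optimal items in decreasing order, padding with zeros to length $r^*$. By Chebyshev's sum inequality, the best sampled marginal has expectation at least
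$$\sum_{l=1}^{r^*}q(1-q)^{l-1}m_{(l)}\ge(1-1/n)\,G/r^*.$$
Estimation costs at most $2v\sqrt\varepsilon/k+\zeta v\le v/(400k^2)+O(\varepsilon v)$. The weight grows by a factor of at most $e^{1/k}$, and $e^{1/k}(1-1/k)\le1-1/(2k^2)$. So each position changes the expected weighted gap by at most
$$-\mathbb E\Big[\Big(\frac{\rho_{j-1}}{ek}+\frac1{2ek^2}\Big)\bar G\Big]+\frac v{400k^2}+O(\varepsilon v).\tag{12}$$
There are between $1$ and $20L$ such positions.

*Summing.* If $\mathbb E\bar G<v/30\le\mathrm{OPT}/5$, the output of MRG has expected value at least $0.8\,\mathrm{OPT}-\zeta v$, which suffices. So assume $\mathbb E\bar G\ge v/30$.

Add (11) and (12) over all stages. Each epoch's $\rho_j$ appears with the coefficient $D_j-s_{j+1}\bar G/(ek)$. Since $s_{j+1}\ge s_j/3$, this is nonpositive when $\bar G\ge v/60$. Otherwise we use $\sum_jD_j\le v/500$. Let $\pi=\Pr(\bar G<v/60)$. Since $a_0\le1/e+\zeta$,
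$$\mathbb E\bar G\le\frac{\mathrm{OPT}}e+\frac{\pi v}{500}-\frac v{300k^2}+O(L\varepsilon v).$$

For two independent executions,
$$\mathbb E\min\{\bar G_1,\bar G_2\}\le\mathbb E\bar G-\pi\big(\mathbb E\bar G-v/60\big)\le\mathbb E\bar G-\pi v/60.$$
This removes the term in $\pi$. Thus, for an absolute constant $C\ge1$, the output satisfies
$$\mathbb Ef(A)\ge\alpha\,\mathrm{OPT}+\frac v{300k^2}-CL\varepsilon v.$$
Take $\varepsilon=\big(\delta/6+1/(300k^2)\big)/(CL)$, which is in the allowed range for large $n$. Since $v\le6\,\mathrm{OPT}$, the approximation guarantee follows.

*Number of plays.* An epoch makes $sJQ=O(nkL^3/(\varepsilon v^2))$ probes while proposing. Its shortlist has expected size at most $kJ/\tau$. Its choices therefore use $O(k^2Ln^{13/15}/v^2)=O(n/v^2)$ probes in expectation. There are at most $L$ epochs, and the last stage makes $O(nkL^3/(\varepsilon v^2))$ plays in expectation. These counts hold for every $v$. Substituting $\varepsilon$ completes the proof. ∎

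**Proof of Theorem 2.** If $\mathrm{OPT}\le\sqrt{nk/T}$, the bound is trivial. Otherwise, only $O(\log T)$ guesses satisfy $v\ge\mathrm{OPT}$.

For the guess in $[\mathrm{OPT},2\,\mathrm{OPT})$, each run has expected value at least $0.62\,\mathrm{OPT}$. It therefore has value at least $\mathrm{OPT}/2>v/4$ with probability at least $0.24$. So except with probability $O(1/T)$, the search stops no later than this guess and all its estimates are accurate. On stopping, $\mathrm{OPT}\ge0.18v$, so $\mathrm{OPT}\le v\le6\,\mathrm{OPT}$.

On this event, let $A$ be the final output and $N$ the number of plays needed to produce it. The realized regret is at most
$$N\cdot\mathrm{OPT}+T\big(\alpha\,\mathrm{OPT}-f(A)\big),$$
even if $N>T$. By Theorem 1, the second term contributes at most $\sqrt{nkT}$ in expectation. The first contributes
$$O\Big(\frac{nkL^5\log T}{\mathrm{OPT}}+L^5\sqrt{nkT}\Big)=O\big(\sqrt{nkT}\,L^5\log T\big).$$
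The failure event contributes $O(1)$. ∎

**Proof of Theorem 3(a).** Put each item in a set $K$ independently with probability $k/n$. Let $v=\frac14\sqrt{nk/T}$ and $f(S)=v\min\{|S\cap K|,k\}/k$, with rewards in $\{-1,1\}$. Then
$$\mathbb E\,\mathrm{OPT}\ge v\,\mathbb E\big[1-(1-1/k)^{|K|}\big]\ge\alpha v.$$

Let $T_i$ count the plays containing $i$, and put $t_i=\mathbb E[T_i\mid i\notin K]$. Then $\sum_it_i\le2kT$. The divergence between the histories given $i\notin K$ and given $i\in K$ is at most $t_iv^2/(3k^2)$. By Pinsker's inequality,
$$\mathbb E[T_i\mid i\in K]\le t_i+T(v/k)\sqrt{t_i/6}.$$
By Cauchy–Schwarz, the expected total reward is
$$\frac vn\sum_i\mathbb E[T_i\mid i\in K]\le vT\Big(\frac{2k}n+v\sqrt{\frac T{3nk}}\Big)\le0.25\,vT.$$
Since $\alpha^2>0.39$, the average regret is at least $0.14\,vT\ge\sqrt{nkT}/30$. ∎

**Proof of Theorem 3(b).** We hide an optimal set inside a larger set of slightly better items. Only short, costly plays can reveal the larger set. Put
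$$\delta=c_1\sqrt{nk/T},\quad\lambda=\delta/50,\quad\rho=\lambda/e^2,\quad\pi=\frac{2k}{\rho n},\quad N=\lceil10\delta T\rceil,$$
where $c_1$ is a small constant. Taking $c'$ small in terms of $c_1$ ensures
$$\pi\le(20e)^{-2},\qquad\lambda k\ge2\ln T,\qquad k\ge4000,\qquad\delta T\ge1000.$$
Put each item in $K$ independently with probability $\pi$. Put each item of $K$ in $K'$ independently with probability $\rho$.

*The instance.* Let $\psi(x)=e^{-x}$ for $x\le\lambda$, and $\psi(x)=e^{-\lambda}(1+\lambda-x)_+$ otherwise. Let $h(x,y)=1-\psi(x)e^{-y}$, a version of the hard function of Nemhauser & Wolsey (1978). On $[0,1]^2$, let
$$q(x,y)=1.7x+(1-x)\min\{y,\tfrac34\}+\big(1-\max\{x,\tfrac1{20}\}\big)\big(y-\tfrac34\big)_+,$$
and extend $q$ by capping each argument at $1$. The partial derivatives of $h$ and $q$ are nonnegative and nonincreasing in both arguments. Hence
$$f(S)=\frac16\,h\Big(\frac{|S\cap K'|}k,\frac{|S\setminus K'|}k\Big)+\frac\delta6\,q\Big(\frac{|S\cap K|}k,\frac{|S\setminus K|}k\Big)$$
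is monotone submodular, with $\mathrm{OPT}\in[1/10,1/2]$. Rewards are Bernoulli.

Except with probability $e^{-k/4}\le1/T$, we have $|K'|\ge k$, and then $\mathrm{OPT}\ge f^*:=(1-\lambda+1.7\delta)/6$.

Write $z=|S|/k$ and $x=|S\cap K|/k$. Call $S$ *short* if $z<0.8$. If $S$ is not short and $x\le1/20$, then $q=0.95z+0.0375$, which does not depend on $x$. By monotonicity, $q\le1$ on all feasible sets with $x\le1/20$, and $q\le1.7$ always.

*The set $K'$ stays hidden.* Let $f_1$ be $f$ with $h$ replaced by $1-e^{-z}$. The two agree when $|S\cap K'|\le\lambda k$. Under $f_1$, the plays are independent of $K'$ given $K$. So some play violates this condition with probability at most $T(e\rho/\lambda)^{\lambda k}\le1/T$. At an additive cost of $2$, it therefore suffices to bound the regret against $\alpha f^*$ under $f_1$.

*The set $K$ is expensive to find.* Stop the run after $N$ short plays. Let $\mathcal E$ be the event that some play up to then has $x>1/20$. Its probability is unchanged if we replace $x$ by $\min\{x,1/20\}$ in $f_1$, keeping $z$ fixed. Let $\mathcal H$ be the stopped history under this modified function.

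Whether $i\in K$ now affects only short plays containing $i$. It changes their mean by at most $\delta/(3k)$, and that mean lies in $[|S|/(10k),1/2]$. Each such play contributes at most $3\delta^2/(k|S|)$ to the divergence.

The indicators $X_i=\mathbf 1[i\in K]$ are independent, so $I(K;\mathcal H)\le\sum_iI(X_i;\mathcal H\mid X_{-i})$. Apply Lemma 3, noting that conditioning on $X_i=0$ at most doubles a nonnegative expectation. This gives
$$I(K;\mathcal H)\le6\pi\ln(1/\pi)\,N\delta^2/k.$$
If $\mathcal H$ were independent of $K$, the probability of $\mathcal E$ would be at most $T(20e\pi)^{k/20}\le\pi^{k/80}$. By data processing,
$$\Pr(\mathcal E)\le\frac{80\,(I(K;\mathcal H)+\ln2)}{k\ln(1/\pi)}\le O(c_1^2)+\frac{80}k\le\frac1{20}$$
for small enough $c_1$.

*Regret.* Six times the regret of one play is
$$(e^{-z}-e^{-1})-\alpha\lambda+\delta(1.7\alpha-q).$$
The first term is nonnegative, and is at least $0.08$ for a short play. The rest is at least $0.06\delta$ when $x\le1/20$, and at least $-0.64\delta$ always.

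Outside $\mathcal E$, either all plays have $x\le1/20$ or at least $N$ plays are short. In both cases the total is at least $0.06\,\delta T$. Hence the average regret is at least
$$\tfrac16\big(0.95\cdot0.06-0.05\cdot0.64\big)\delta T-2\ge\delta T/500=\Omega(\sqrt{nkT}).\qquad∎$$
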